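# ON THE LENGTH AND VARIATION OF THE ITERATES OF DETERMINISTIC OPTIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The convergence theorems of Zangwill (1969), Huard (1975) and Denel (1979) for point-to-set maps conclude that the accumulation points of the iterates are solutions. Yue (1982) derived the theorems of Zangwill and Huard from a few assumptions on ρ-increasing families of maps. These results leave open whether the iterates converge and how far they travel. Meyer (1976) obtained convergence when, among other conditions, each level of the merit function contains only finitely many fixed points.

The main modern answer rests on the Łojasiewicz inequality. If the objective is analytic, or definable in an o-minimal structure, the usual descent methods produce bounded sequences of finite length, $\sum|x_{n+1}-x_n|<\infty$ (Absil, Mahony and Andrews (2005); Attouch, Bolte and Svaiter (2013)). For smooth objectives there are counterexamples in the first of these papers, in Bolte and Pauwels (2022), and in Bolte, Combettes and Pauwels (2024). They are built against particular algorithms, so a better algorithm might still have finite length on every smooth function.

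The lower bounds of Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) apply to general algorithms. But they count evaluations, and so do not restrict a method that is allowed to be slow. Chen, Cui, Kim and Tang (2026) proved an impossibility theorem that ignores cost, for a different question: the basins of local minimax points. We know of no earlier result that forces infinite length on all deterministic methods.

In this paper we show that, for $d\ge3$, no deterministic method reaches a stationary point of every smooth function on $[0,1]^d$ with iterates of finite length. We also determine exactly which variation bounds can be had instead.

- Let $d\ge3$, and take any countable family of deterministic methods. They may use all derivatives, exact line searches and any amount of work. There is one smooth function, all of whose stationary points are global minimizers, on which each method either has no stationary accumulation point or has infinite $q$-variation for every $q<d-1$. The function can be taken in any non-quasi-analytic Denjoy–Carleman class (Theorem 1).
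- The obstruction remains when the function is known. For $d\ge3$ there is a computable smooth function for which the same alternative holds for every computable sequence (Theorem 2).
- The exponent $d-1$ is attained. For $d\ge 2$, take a family that satisfies Yue's assumptions, whose steps stay in one component of a level set, and whose merit function has a known modulus of continuity. Restarts turn it into a convergent descent algorithm whose $(d-1)$-variation is bounded in terms of $d$ alone (Theorem 3).

It follows that, for $d\ge2$ and known bounds on the first two derivatives, a deterministic method can guarantee finite length on a Denjoy–Carleman class if and only if $d=2$ or the class is quasi-analytic (Corollary 2). So for $d\ge3$ no deterministic method achieves finite length on more of these classes than the projected gradient method does.

Several ideas are borrowed. Building the function while the method runs goes back to Nemirovski and Yudin (1983). Retreating to a large component, and searching by separators, appear in Llewellyn, Tovey and Trick (1989). Separating walls are also the basis of the two papers on evaluation counts cited above. Intersections of nested balls occur as critical sets in Grayson and Pugh (1993). For search along space-filling curves, see Strongin and Sergeyev (2000).

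The new difficulty is that cutting holes in a set of minimizers normally creates other critical points, to which a method could escape. We avoid this by laying out all future retreats in advance along a single embedded arc.

## 2. Notations and Definitions.

We minimize throughout, and use the following notations:

$I=[0,1]^d$ with $d\ge2$; $I^0$, its interior; $e$, its centre;

$|\cdot|$, the Euclidean norm; $\|\cdot\|$, the maximum norm;

$[p\le t]=\{x\in I\mid p(x)\le t\}$, and similarly $[p<t]$, $[p=t]$, etc.;

$\mathscr F$, the functions $f$ of class $C^\infty$ near $I$ such that, on $I$, $|\nabla f|\le1$ and $\nabla f$ is 1-Lipschitz.

All cubes have their edges parallel to the axes. A point $x\in I$ is *stationary* if $\nabla f(x)\cdot(z-x)\ge0$ for all $z\in I$.

**Definition.** A *weight* is a sequence $1=m_0\le m_1\le\cdots$ with $m_k^2\le m_{k-1}m_{k+1}$. The Denjoy–Carleman class $\mathscr F_m$ consists of the $f\in\mathscr F$ such that, for some $A$ and on some neighbourhood of $I$,
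$$|\partial^\alpha f|\le A^{|\alpha|+1}\,|\alpha|!\,m_{|\alpha|}\qquad\text{for all }\alpha .$$
The weight is *quasi-analytic* if $\sum_k m_k/((k+1)m_{k+1})=\infty$.

The weight $m_k=1$ gives the analytic functions. The Gevrey weights $m_k=(k!)^s$, $s>0$, are not quasi-analytic.

**Definition.** A *gauge* is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The *$\omega$-variation* of a sequence $\{x_n\}$ in $I$ is
$$V_\omega=\sup_{n_0<n_1<\dots<n_k}\ \sum_{i=1}^k\omega(|x_{n_i}-x_{n_{i-1}}|).$$
For $\omega(t)=t^q$, $q>0$, we write $V_q$. We denote by $S(\delta)$ the largest number of terms whose mutual distances are at least $\delta$.

Thus $V_1$ is the length, and $V_q<\infty$ implies convergence. The supremum over subsequences prevents a method from lowering $V_q$ by subdividing its steps. Clearly
$$V_\omega\ge(S(\delta)-1)\,\omega(\delta).\tag{1}$$

**Definition.** A *method* is a deterministic rule which, from the answers to its first $n\ge0$ queries, determines an iterate $x_n\in I$ and the next query. A query is a compact set $Y\subset I$ of topological dimension at most $d-2$. The answer is the germ of $f|_I$ along $Y$.

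A point query reveals all derivatives at that point. For $d\ge3$ a query may be a segment, so exact line searches are allowed. By repeating its iterate, a method may make any number of queries between two moves. A point-to-set algorithm that uses such information becomes a method once a rule of selection is fixed.

## 3. Three Lemmas.

In this section $d\ge3$. The first lemma uses the classical infinite convolution (cf. Hörmander (1983), §1.3).

**Lemma 1.** *Let $m$ be a weight that is not quasi-analytic. There is $\theta\in C^\infty(R)$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'>0$ on $(0,1)$, such that for every polynomial $p$ and every bounded $B\subset R^d$,*
$$\sup_\alpha\ \sup_B\ \frac{|\partial^\alpha(\theta\circ p)|}{|\alpha|!\,m_{|\alpha|}}<\infty .$$

*Proof.* The numbers $a_k=m_k/((k+1)m_{k+1})$ are summable, and $a_0\cdots a_{k-1}=1/(k!\,m_k)$. Choose $b_k>0$ with $\sum b_k=1$ and $b_k/a_k\to\infty$. Let $\theta$ be the distribution function of $\sum b_k\xi_k$, where the $\xi_k$ are independent and uniform on $[0,1]$. Then $b_0\theta'(t)$ is the probability that $\sum_{k\ge1}b_k\xi_k\in(t-b_0,t)$, which is positive for $0<t<1$.

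Differentiating the first $k$ factors of the convolution gives $|\theta^{(k)}|\le2^k/(b_0\cdots b_{k-1})$. Hence for each $\varepsilon>0$ there is $A_\varepsilon$ with $|\theta^{(k)}|\le A_\varepsilon\varepsilon^kk!\,m_k$ for all $k$.

Let $T\ge1$ bound, for $x\in B$, the sum of the absolute values of the coefficients of $h\mapsto p(x+h)-p(x)$. Take $\varepsilon=1/(2T)$. The Taylor coefficient of $h^\alpha$ in $\theta(p(x+h))$ has absolute value at most
$$\sum_{k\le|\alpha|}A_\varepsilon\varepsilon^km_kT^k\le2A_\varepsilon m_{|\alpha|}.$$
Since $\alpha!\le|\alpha|!$, the lemma follows. ∎

**Definition.** A *task* consists of a finite set of closed cubes, called its *letters*, and an integer *budget* $r\ge0$. Letters of different tasks are regarded as different. Given finitely many tasks, a *word* is a finite sequence of letters in which no task occurs more often than its budget. A *plan* is a family of non-empty connected open sets $U_s\subset I^0$, indexed by the words, such that
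$$U_{sC}\subset U_s\setminus C$$
whenever $s$ followed by the letter $C$ is a word. The *root* of the plan is $U_\emptyset$.

There are finitely many words. A plan names a place of retreat for every order in which cubes may be removed. Two operations turn a plan into a plan.

*Playing* a letter $C$ of a task with positive budget lowers that budget by one and replaces each $U_s$ by $U_{Cs}$. The new root lies in the old one and misses $C$.

*Deleting* a compact set $Y$ of dimension at most $d-2$ replaces each $U_s$ by $U_s\setminus Y$. Such a set can neither fill nor disconnect a connected open subset of $R^d$ (Hurewicz and Wallman (1941), Theorem IV 4 and its corollaries).

The next lemma adds a task.

**Lemma 2.** *For every plan there is $\kappa>0$ with the following property. If a new task has letters of side $\ell$ and a budget $r$ with $r\ell^{d-1}\le\kappa$, then the enlarged set of tasks has a plan with the same root.*

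*Proof.* Choose non-empty finite families $\mathscr G_s$ of open cubes contained in $U_s$, each with connected union, such that $\mathscr G_{sC}\subset\mathscr G_s$. To do this, start from the longest words and join the cubes already chosen by chains of cubes in $U_s$. Let $v>0$ be the least volume of a non-empty intersection $G\cap G'$ with $G,G'\in\mathscr G_\emptyset$, where $G=G'$ is allowed. Put $\kappa=v/(3d)$.

Let $Z$ be a union of at most $r$ new letters. Its projection along each axis has $(d-1)$-dimensional volume at most $\kappa$. Let $G\in\mathscr G_\emptyset$ have side $a\le1$. Take independent uniform points $x,y\in G$, and join them by changing the coordinates one at a time, in order. The $i$-th segment of this path projects along the $i$-th axis to a uniform point of a $(d-1)$-cube of side $a$. So the path meets $Z$ with probability at most $d\kappa/a^{d-1}$.

Fixing a suitable $x$, we find a component $G(Z)$ of $G\setminus Z$ with
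$$\operatorname{vol}(G\setminus G(Z))\le d\kappa a\le v/3 .$$
Consequently, for any two such unions $Z,Z'$,
$$G\cap G'\ne\emptyset\ \Longrightarrow\ G(Z)\cap G'(Z')\ne\emptyset .\tag{2}$$

By (2), all the $G(Z)$ with $G\in\mathscr G_s$ lie in one component $U_s(Z)$ of $U_s\setminus Z$. Suppose that $s'$ equals or extends $s$ and that $Z'\supset Z$. Then $U_{s'}(Z')$ is a connected subset of $U_s\setminus Z$, and it meets $U_s(Z)$ by (2). Hence $U_{s'}(Z')\subset U_s(Z)$.

To a word for the enlarged set of tasks assign $U_s(Z)$, where $s$ is the subsequence of its old letters and $Z$ is the union of its new letters. This is the required plan. ∎

**Definition.** A polynomial $p$ is *admissible* if $[p\le0]\subset I^0$, $\nabla p\ne0$ on $[p=0]$, and $[p\le0]$ is diffeomorphic to a closed $d$-ball.

The root of a plan may have many holes. The last lemma replaces it by a ball without losing any retreat.

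**Lemma 3.** *Let $p$ be admissible, let $O\subset I^0$ be an open set containing $[p\le0]$, and let $\{U_s\}$ be a plan with $U_\emptyset\subset[p<0]$. There are a polynomial $\tilde p$ with rational coefficients and a plan $\{\tilde U_s\}$ for the same tasks such that*

(a) $[\tilde p\le0]\subset U_\emptyset$, $\ [p\le0]\subset[\tilde p<1]$ *and* $[\tilde p\le1]\subset O$;

(b) $\nabla\tilde p\ne0$ *on* $[0\le\tilde p\le1]$, *and* $\nabla p\cdot\nabla\tilde p>0$ *on* $[p\ge0]\cap[\tilde p\le1]$;

(c) $\tilde U_\emptyset\subset[\tilde p<0]$.

*Every polynomial satisfying* (a) *and* (b) *is admissible.*

*Proof.* Starting from the longest words, construct for each $s$ a path in $U_s$ which runs, one after another, through the paths already constructed for all the words $sC$. This is possible because $U_s$ is path-connected. We obtain a path $\gamma:[0,1]\to U_\emptyset$ and non-empty compact intervals $J_s$ with
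$$J_\emptyset=[0,1],\qquad J_{sC}\subset J_s,\qquad\gamma(J_s)\subset U_s .$$
These inclusions survive a small uniform change of $\gamma$. Since $d\ge3$, smooth embeddings are dense among paths (Hirsch (1976), Chapter 2). So we may assume that $\gamma$ is a smooth embedding. A tubular neighbourhood then provides a smoothly embedded closed $d$-ball $B\subset U_\emptyset$ containing $\gamma$ in its interior.

Put $D=[p\le0]$. By the disc theorem, two smoothly embedded closed $d$-balls in the interior of a connected $d$-manifold are carried one onto the other by a diffeomorphism (Hirsch (1976), Chapter 8, §3). Hence there is a diffeomorphism $\Phi$ of $D$ onto the closed unit ball which takes $B$ onto the concentric ball of radius $1/2$.

On $\partial D$ the gradient of $g_0=|\Phi|^2$ is a positive multiple of $\nabla p$. Extend $g_0$ smoothly to $R^d$ with $g_0>1$ outside $D$. For small $\tau>0$ the set $[1\le g_0\le1+\tau]$ lies in $O$, and $\nabla p\cdot\nabla g_0>0$ on it. So
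$$g=\frac{g_0-1/4}{3/4+\tau}$$
satisfies (a) and (b) and is negative on $\gamma$. By compactness these conditions are open in $C^1(I)$. They therefore hold for some polynomial $\tilde p$ with rational coefficients.

Let $\tilde U_s$ be the component of $U_s\cap[\tilde p<0]$ that contains $\gamma(J_s)$. Since $J_{sC}\subset J_s$, we have $\tilde U_{sC}\subset\tilde U_s\setminus C$. Thus $\{\tilde U_s\}$ is a plan satisfying (c).

Finally let $\tilde p$ be any polynomial satisfying (a) and (b). The flow of $\nabla\tilde p/|\nabla\tilde p|^2$ identifies $[0\le\tilde p\le1]$ with $[\tilde p=0]\times[0,1]$. By (a), each flow line begins in $[p<0]$ and ends in $[p>0]$. By (b), it crosses $[p=0]$ exactly once, and transversally. So $[p\le0]$ is obtained from $[\tilde p\le0]$ by attaching a collar, and the two sets are diffeomorphic. ∎

## 4. A Fundamental Theorem.

**Theorem 1.** *Let $d\ge3$, let $m$ be a weight that is not quasi-analytic, and let $\omega$ be a gauge with*
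$$\limsup_{t\to0}\ \omega(t)/t^{d-1}=\infty .\tag{3}$$
*For every countable family of methods there is $f\in\mathscr F_m$ such that:*

(i) *every stationary point of $f$ is a global minimizer on $I$ and lies in $I^0$;*

(ii) *for each method of the family, applied to $f$, either no accumulation point of the iterates is stationary, or*
$$\limsup_{\delta\to0}\ \omega(\delta)S(\delta)=\infty\qquad\text{and}\qquad V_\omega=\infty .$$

*Proof.* List the methods as $\mathscr A_1,\mathscr A_2,\dots$, each appearing infinitely often. Each entry is run separately and has its own task. Fix a sequence $j(1),j(2),\dots$ in which every positive integer occurs infinitely often.

We construct admissible polynomials $p_0,p_1,\dots$. With $\theta$ from Lemma 1 we put, on $I$,
$$f_k=\sum_{l=0}^k\eta_l\,(\theta\circ p_l-1),\qquad f=\lim_{k\to\infty}f_k .\tag{4}$$
As soon as $p_l$ is known, we choose $\eta_l>0$ so small that, on $I$ and for all $\alpha$,
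$$\eta_l\,|\partial^\alpha(\theta\circ p_l-1)|\le\frac{2^{-l}}{4dm_2}\,|\alpha|!\,m_{|\alpha|}.\tag{5}$$

*The construction.* Let $p_0(x)=(|x-e|^2-1/16)/d$, so that $p_0<1$ on $I$. Let $O_0=I^0$. At the start there are no tasks, and the plan consists of the root $[p_0<0]$. At stage $k\ge1$ put $j=j(k)$. There are two cases.

Case 1: $j$ occurs for the first time. Take $\kappa$ from Lemma 2 for the current plan. By (3) we can choose $0<\delta_j<1/j$ so that
$$r_j=\lfloor\kappa(10\delta_j)^{1-d}\rfloor\quad\text{satisfies}\quad r_j\,\omega(\delta_j)>j .\tag{6}$$
Add task $j$, with budget $r_j$. Its letters are the cubes of side $10\delta_j$ centred at the points of $\delta_j\mathbb Z^d$ that lie within $\|\cdot\|$-distance $\delta_j$ of $I$. Put $Y=\emptyset$.

Case 2: $j$ has occurred before. Having received $n$ answers, $\mathscr A_j$ names an iterate $x_n$ and a query $Y$. Choose $c\in\delta_j\mathbb Z^d$ with $\|c-x_n\|\le\delta_j$. If task $j$ has positive budget and
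$$\|c-z\|\le2\delta_j\quad\text{for some }z\in[p_{k-1}\le0],\tag{7}$$
play its letter with centre $c$. Then, whether or not a letter was played, delete $Y$.

In both cases apply Lemma 3 to $p_{k-1}$, $O_{k-1}$ and the resulting plan. This gives $p_k$ and the next plan, whose root lies in $[p_k<0]$. Put
$$O_k=\big([p_{k-1}<0]\cap[p_k<1]\big)\setminus Y .$$
By (a), this open set contains $[p_k\le0]$, so the construction can continue. In Case 2, answer the query with the germ of $f_k$ along $Y$.

For $k\ge1$ we now have
$$[p_k\le0]\subset[p_{k-1}<0],\qquad[p_{k-1}\le0]\subset[p_k<1],\qquad[p_{k+1}\le1]\subset[p_{k-1}<0]\cap[p_k<1].\tag{8}$$

*The function and the answers.* For $l\ge1$ the $l$-th term of (4) is supported in the compact set $[p_l\le1]\subset I^0$, and we extend it by zero. The term $l=0$ is defined on $R^d$ and is covered by Lemma 1. By (5), the first and second partial derivatives of $f$ are at most $1/d$ in absolute value on $I$, and $f\in\mathscr F_m$.

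All terms with $l>k$ are supported in the compact set $[p_{k+1}\le1]\subset O_k$, which misses the query of stage $k$. So $f=f_k$ near that query. The runs we have followed are therefore the true runs of the methods on $f$.

*Proof of* (i). The set $K=\bigcap_k[p_k\le0]\subset I^0$ is non-empty and compact. Every term of (4) takes its least value on $K$, so the points of $K$ are global minimizers.

Let $x\in I\setminus K$, and let $k$ be the least index with $p_k(x)>0$. By (8), $p_k(x)<1$, and $p_l(x)>1$ for $l\ge k+2$. Hence, at $x$,
$$\nabla f=\eta_k\theta'(p_k)\nabla p_k+\eta_{k+1}\theta'(p_{k+1})\nabla p_{k+1}.$$
Take the scalar product with $\nabla p_k(x)$, which is not zero. The first term gives a positive number, and by (b) the second gives a non-negative one. So $\nabla f(x)\ne0$, and $x$ is not stationary if $x\in I^0$.

If $x$ is on the boundary of $I$, only the term $l=0$ contributes. Then $\nabla f(x)\cdot(e-x)<0$, and again $x$ is not stationary. Thus $K$ is the set of stationary points.

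*Proof of* (ii). Suppose that the iterates of $\mathscr A_j$ accumulate at a point of $K$. Then (7) holds for infinitely many $n$, so task $j$ plays exactly $r_j$ letters.

Consider two of these plays, the earlier with data $x_n,c$ and the later with data $x_{n'},c'$. After the earlier play, the sets $[p_k\le0]$ miss the cube $\{z\mid\|z-c\|\le5\delta_j\}$. So (7) at the later play gives $\|c-c'\|>3\delta_j$, whence $|x_n-x_{n'}|>\delta_j$.

Therefore $S(\delta_j)\ge r_j$, and $\omega(\delta_j)S(\delta_j)>j$ by (6). The same method is $\mathscr A_j$ for infinitely many $j$. This proves the first assertion, and the second follows from (1). ∎

**Remark 1.** Take $\omega(t)=t^{d-1}\log(1/t)$ for small $t$. The second alternative in (ii) then gives $V_q=\infty$ for every $q<d-1$, and in particular infinite length. It also shows that the set of iterates has upper box dimension at least $d-1$.

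**Remark 2.** For the first task added, $\kappa$ depends only on $d$, and its scale $\delta$ may be chosen freely. So if a method has a stationary accumulation point on every $f\in\mathscr F_m$, then for each $\delta>0$ some $f\in\mathscr F_m$ forces $S(\delta)\ge\lfloor\kappa(10\delta)^{1-d}\rfloor$.

**Remark 3.** Theorem 1 concerns deterministic methods. It covers any countable set of seeds of a randomized method, but it gives no almost sure statement.

## 5. A Computable Objective Function.

A sequence in $I$ is *computable* if a program gives, on input $(n,k)$, a rational point within $2^{-k}$ of $x_n$. A smooth function is *computable* if a program approximates $\partial^\alpha f(x)$ in the same way, given $\alpha$ and a rational $x\in I$.

Specker (1959) found a computable continuous function with no computable maximizer. Brattka, Le Roux, Miller and Pauly (2019) studied the choice of a point in a shrinking connected set, also using the room available in three dimensions. The next theorem excludes more than computable solutions: no computable sequence of finite length even tends to a stationary point. The program for the sequence may be written for this one function.

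**Theorem 2.** *Let $d\ge3$. There is a computable $C^\infty$ function on $I$, all of whose stationary points are global minimizers, such that every computable sequence in $I$ with a stationary accumulation point has $V_q=\infty$ for all $0<q<d-1$.*

*Proof.* We repeat the construction of Theorem 1 with the gauge of Remark 1, with $Y=\emptyset$ at every stage, and with three changes.

First, $\mathscr A_1,\mathscr A_2,\dots$ now lists all programs, each infinitely often. In Case 2 we run one more step of the computation by which $\mathscr A_j$ is to approximate its next term $x_n$ within $\delta_j/2$. If the computation ends with a rational point, we round that point to a nearest $c\in\delta_j\mathbb Z^d$. We then apply the rule (7), provided $c$ is the centre of a letter, and pass to $n+1$. Otherwise no letter is played at this stage. If the program defines a sequence in $I$, every term is eventually examined, with $\|c-x_n\|\le\delta_j$.

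Second, we make all choices by exhaustive search. We require $\delta_j$ to be rational and the sets of the plans to be semialgebraic, given by formulas with rational coefficients. Lemmas 2 and 3 preserve this property, because their plans are obtained by Boolean operations and passage to components.

In Case 1 we search for $\delta_j<1/j$, a budget $r_j$ with $r_j\omega(\delta_j)>j$, and a plan for the enlarged set of tasks with the same root. At the end of each stage we search for a polynomial and a plan satisfying (a)–(c). First-order statements about semialgebraic sets, including (7), are decidable, and so is connectedness (Basu, Pollack and Roy (2006)). The strict inequality for $r_j$ can be verified whenever it holds. By Lemmas 2 and 3 each search terminates. By the last assertion of Lemma 3, the polynomial found is admissible.

Third, we take $\theta(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$. In place of (5), we compute a rational $\eta_l>0$ for which all derivatives of order at most $l$ of the $l$-th term of (4) are bounded by $2^{-l}$ on $I$.

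Then $f$ is smooth and computable. The proofs of (i) and (ii) apply without change. ∎

## 6. Assumptions and an Algorithm.

We return to $d\ge2$. Let $E\subset I$ be non-empty and compact. Let $f:E\to R$ satisfy $|f(x)-f(y)|\le\mu(|x-y|)$, where $\mu$ is a known continuous function with $\mu(0)=0$.

Let $\{F_\rho\mid\rho\ge0\}$ be point-to-set maps of $E$ into itself, with non-empty values and with $F_\rho(x)\subset F_{\rho'}(x)$ for $\rho\le\rho'$. The solution set is $P=\{x\in E\mid x\in F_0(x)\}$. We assume:

H1: if $\rho_n\to0$, $y_n\to y$, $z_n\in F_{\rho_n}(y_n)$ and $z_n\to z$, then $z\in F_0(y)$;

H2: if $x\notin F_\rho(x)$ and $z\in F_\rho(x)$, then $f(z)<f(x)$;

H3: in the situation of H2, $x$ and $z$ lie in one component of $\{y\in E\mid f(y)\le f(x)\}$.

H1 and H2 are the assumptions of Yue (1982), with $h=-f$. H3 holds if the segment $[x,z]$ lies in $E$ and $f\le f(x)$ on it. In particular it follows from H2 when $E$ and $f$ are convex.

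As in Yue's Algorithm A1, a *$\rho$-step from $x$* is $x$ itself if $x\in F_\rho(x)$, and any point of $F_\rho(x)$ otherwise. The next lemma is a sequential form of his Theorem 1.

**Lemma 4.** *Assume* H1 *and* H2. *Let $y_n\to y$ and $\rho_n\to0$, and let $z_n$ be a $\rho_n$-step from $y_n$. If $\liminf f(z_n)\ge f(y)$, then $y\in P$.*

*Proof.* An accumulation point $z$ of $\{z_n\}$ lies in $F_0(y)$ by H1, and $f(z)\ge f(y)$. So H2 forces $y\in F_0(y)$. ∎

The *wall* $W(Q)$ of a closed cube $Q$ is the union of its $d$ sections by the coordinate hyperplanes through its centre. A $(d-1)$-cube is the image of a curve that is Hölder of exponent $1/(d-1)$ (Milne (1980)). Joining $d$ such curves by segments through $e$, we obtain a map $w$ of $[0,1]$ onto $W(I)$ and a constant $\Lambda_d$ with
$$|w(s)-w(t)|^{d-1}\le\Lambda_d\,|s-t| .\tag{9}$$
Let $w_Q$ be the translated and scaled copy of $w$ that covers $W(Q)$.

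The algorithm keeps a cube $Q$ and a best point $a\in Q$. A trial point $y_n$ sweeps the wall of $Q$, and the iterates $x_n$ are the successive records among the trial points.

**Algorithm A.** Let $x_0\in E$, and let $\rho_n\ge0$ tend to zero. Put $Q=I$ and $a=y_0=x_0$.

Step $n\ge1$: let
$$R_n=\{x\in E\mid f(y_i)-\mu(|x-y_i|)>f(a)\ \text{for some }i<n\}.$$

Phase 1: if $W(Q)$ meets $E\setminus R_n$, put $y_n=w_Q(t)$, where $t$ is least with $w_Q(t)\in E\setminus R_n$. Otherwise put $y_n=a$, and replace $Q$ by the one of its $2^d$ subcubes of half the side that contains $a$.

Phase 2: take $\rho_n$-steps $a'_n$ from $a$ and $y'_n$ from $y_n$. If $f(y_n)\le f(a)$, set $a\leftarrow y_n$. Then, for $z=a'_n$ and $z=y'_n$ in turn, set $a\leftarrow z$ if $z\in Q$ and $f(z)<f(a)$.

Phase 3: put $x_n=y_n$ if $f(y_n)\le f(x_{n-1})$, and $x_n=x_{n-1}$ otherwise.

## 7. Convergence Property.

**Theorem 3.** *In the setting of Section 6, assume* H1–H3. *For every choice of the steps, the sequence $\{x_n\}$ of Algorithm* A *converges to a point of $P$, the values $f(x_n)$ are non-increasing, and*
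$$V_{d-1}\le2\Lambda_d+4d^{(d-1)/2}.$$

*Proof.* Let $a_n$ be the point $a$ at the end of step $n$. The values $f(a_n)$ decrease to a limit $f_\infty$, and $f(a_n)\le f(y_n)$. The sets $R_n$ are open in $E$ and increase with $n$, and $f>f(a_{n-1})$ on $R_n$. In particular Phase 1 is well defined.

Let $\partial Q$ be the boundary of $Q$ relative to $I$. Let $\beta(Q)$ be the minimum of $f$ on $E\cap\partial Q$, or $+\infty$ if this set is empty. At all times
$$a\in Q\quad\text{and}\quad f(a)<\beta(Q).\tag{10}$$
Indeed, the boundary of a subcube lies in $\partial Q\cup W(Q)$, and $Q$ is subdivided only when $E\cap W(Q)\subset R_n$.

By H3, a step from a point $x\in E\cap Q$ with $f(x)<\beta(Q)$ stays in $Q$. So $a_n'\in Q$, and
$$f(a'_n)\ge f(a_n)\ge f_\infty .\tag{11}$$

*The variation.* Group the $y_n$ according to the cube $Q_j$, of side $2^{-j}$, that is current after Phase 1. Group $j$ consists of one initial point followed by points $w_{Q_j}(t)$. The parameters $t$ are non-decreasing, because the $R_n$ increase. This group and all later ones lie in $Q_j$.

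Take a subsequence, and consider its increments that begin in group $j$. By (9), those joining two wall points of the group contribute at most $\Lambda_d2^{-j(d-1)}$ in total. There are at most two others, each of length at most $\sqrt d\,2^{-j}$. Summing over $j$ gives the stated bound for $\{y_n\}$. So $y_n$ tends to some $y^*\in E$.

The sequence $\{x_n\}$ is a subsequence of $\{y_n\}$ with repetitions, so it obeys the same bound. Its values are non-increasing by Phase 3.

*The limit of $\{y_n\}$.* We show that $f(y^*)=f_\infty$ and $y^*\in P$. There are two possibilities.

(i) $Q$ is subdivided infinitely often. Then $a_n\to y^*$, so $f(y^*)=f_\infty$. By (11), Lemma 4 applies to the steps $a'_n$ from $a_{n-1}$ and gives $y^*\in P$.

(ii) $Q$ is eventually constant. Then $y_n\notin R_n$ for large $n$. Clearly $f(y^*)\ge f_\infty$. If this inequality were strict, we would have $f(y_i)-\mu(|y^*-y_i|)>f(a_i)$ for some $i$. All $R_n$ with $n>i$ would then contain a fixed neighbourhood of $y^*$, which is impossible. So $f(y^*)=f_\infty$, and this is less than $\beta(Q)$ by (10). For large $n$ it follows that $y'_n\in Q$, and hence $f(y'_n)\ge f_\infty$. Lemma 4 gives $y^*\in P$.

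*The limit of $\{x_n\}$.* If Phase 3 accepts $y_n$ infinitely often, then $x_n\to y^*\in P$. Otherwise let $y_k$ be the last point accepted, counting $y_0$ as accepted. Then $f(y_n)>f(y_k)$ for $n>k$, and so
$$f_\infty=f(y^*)\ge f(y_k)\ge f(a_k)\ge f_\infty .$$
Thus $f(y_k)=f_\infty$. By the rules of Phase 2, $a$ became $y_k$ at step $k$ and was never replaced. Lemma 4 and (11) give $y_k\in P$. Since $x_n=y_k$ for $n\ge k$, the proof is complete. ∎

**Remark 4.** By (1), Algorithm A has $S(\delta)=O(\delta^{1-d})$ as $\delta\to0$, with a constant depending only on $d$. For $d\ge3$ this is the order found in Remark 2. The theorem bounds the movement of the iterates; it does not bound the number of steps needed for a given accuracy.

## 8. Applications of Theorems 1 and 3.

**Example.** Let $E=I$ and $f\in\mathscr F$, so that $\mu(t)=t$. Without nonlinear constraints, the direction problem of the linearized method of centres treated by Yue (1982) is that of Frank and Wolfe. We solve it with tolerance $\rho$ and take a short step:
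$$\sigma(x)=\max_{z\in I}\nabla f(x)\cdot(x-z),\qquad\tau(x,z)=\max\{0,\ \nabla f(x)\cdot(x-z)/d\}\le1,$$
$$F_\rho(x)=\{x+\tau(x,z)(z-x)\mid z\in I,\ \nabla f(x)\cdot(x-z)\ge\sigma(x)-\rho\}.$$
This family is increasing, and $P=\{x\mid\sigma(x)=0\}$ is the set of stationary points. H1 follows from continuity and compactness. For $0<t\le\tau(x,z)$ we have
$$f(x+t(z-x))\le f(x)-td\,\tau(x,z)+t^2d/2<f(x),$$
which gives H2 and H3. With a fixed rule of selection, Algorithm A is then a method that uses only values and gradients of $f$.

**Corollary 1.** *Let $d\ge3$ and let $\omega$ be a gauge. Consider the class $\mathscr F$, or a class $\mathscr F_m$ with $m$ not quasi-analytic. A method whose iterates converge to a stationary point with $V_\omega<\infty$, for every $f$ in the class, exists if and only if*
$$\limsup_{t\to0}\ \omega(t)/t^{d-1}<\infty .$$

*Proof.* Necessity follows from Theorem 1. If the condition holds, $\omega(t)$ is at most a constant times $t^{d-1}$ on $[0,\sqrt d]$. Theorem 3 and the Example then give the method. ∎

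**Corollary 2.** *Let $d\ge2$ and let $m$ be a weight. A method whose iterates have finite length and converge to a stationary point, for every $f\in\mathscr F_m$, exists if and only if $d=2$ or $m$ is quasi-analytic. In these cases values and gradients of $f$ suffice.*

*Proof.* If $d\ge3$ and $m$ is not quasi-analytic, apply Corollary 1 with $\omega(t)=t$. If $d=2$, apply Theorem 3 and the Example.

Let $m$ be quasi-analytic, and let $\bar f$ equal $f$ on $I$ and $+\infty$ elsewhere. This case follows from three known results.

- The restriction $f|_I$ is definable in an o-minimal structure (Rolin, Speissegger and Wilkie (2003)).
- A lower semicontinuous definable function, such as $\bar f$, has the Kurdyka–Łojasiewicz property (Bolte, Daniilidis, Lewis and Shiota (2007)).
- Let a function have that property and be continuous on its compact domain. Suppose that along a sequence it decreases by at least a fixed positive multiple of $|x_{n+1}-x_n|^2$, and has at $x_{n+1}$ a subgradient of norm at most a fixed multiple of $|x_{n+1}-x_n|$. Then the sequence has finite length and tends to a critical point (Attouch, Bolte and Svaiter (2013), Theorem 2.9).

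Let $x_{n+1}$ be the projection of $x_n-\frac12\nabla f(x_n)$ onto $I$. Then $f(x_{n+1})\le f(x_n)-\frac32|x_{n+1}-x_n|^2$. Moreover
$$\nabla f(x_{n+1})-\nabla f(x_n)-2(x_{n+1}-x_n)$$
is a subgradient of $\bar f$ at $x_{n+1}$, of norm at most $3|x_{n+1}-x_n|$. So the projected gradient method has the required property. ∎

## Abstract

For $d\ge3$, no deterministic method using derivatives and exact line searches reaches a stationary point of every smooth function on $[0,1]^d$ with iterates of finite length, whatever its cost. Given bounds on the first two derivatives, the least $q$ for which such a method can guarantee finite $q$-variation is exactly $d-1$. The lower bound holds on one function for any countable family of methods, and on one computable function for all computable sequences. The upper bound comes from restarting any ρ-increasing family of point-to-set maps that satisfies Yue's assumptions and a connectedness condition, given a modulus of continuity of the merit function. For $d\ge2$ and the same derivative bounds, finite length can be guaranteed deterministically on a Denjoy–Carleman class if and only if $d=2$ or the class is quasi-analytic.
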